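# The Inflation Technique Approximates Maximum Likelihood at an Order Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique relaxes causal compatibility to a hierarchy of linear programs, which Navascués and Wolfe proved to be complete. We ask what this hierarchy says about a finite data set: how large a probability can inflation of order $n$ assign to it? Consider a causal structure with categorical observed variables and $L$ independent classical sources, and $g\le n$ observations of which $D$ are distinct. We prove that this probability exceeds the true maximum likelihood by a factor of at most $\big(\frac{n+1}{n-g+1}\big)^{L(D-1)}$. For fixed $L$ and $D$, an order linear in the sample size therefore gives any prescribed relative accuracy, where the known convergence argument needs a quadratic order. At $g=n$ we improve the factor to $O(n^{L(D-1)/2})$, and star networks attain this exponent. As consequences, we obtain certified estimates of the relative entropy distance to the compatible set, and a de Finetti reduction with polynomial overhead onto that non-convex set. For fixed alphabets, testing $n$ samples against the order-$n$ relaxation has the same Stein and Chernoff exponents as testing them against the causal structure itself.

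## 1 Introduction

A **causal structure** is a directed acyclic graph that specifies which random variables may directly influence which others [1]. Some vertices are observed, and we take these to be categorical. The rest are latent classical variables with arbitrary state spaces. The **causal compatibility problem** is to decide whether the structure can generate a given distribution of the observed variables.

An experimenter, however, holds a list of observations. The corresponding task is the **maximum likelihood problem**: find the largest probability with which a model on the structure generates that list. This number underlies the standard scores of causal discovery [2, 3] and the statistical strength of nonlocality experiments [4]. With latent variables, the maximization is generally non-convex. Local search produces models, and hence lower bounds, whereas discarding a structure calls for an upper bound.

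The **inflation technique** of Wolfe, Spekkens and Fritz [5] relaxes compatibility to linear programming by copying the latent variables. Navascués and Wolfe [6] organized it into a hierarchy and proved convergence. They also speculated that inflation might help to score causal structures, and left the matter there. Their hierarchy has a feature well suited to this purpose: its diagonal marginal of degree $g$ is a distribution over lists of $g$ observations. Maximizing *one coordinate* of that marginal is a linear program whose value bounds the maximum likelihood from above. We call this value the **inflation likelihood**, and ask how good the bound is.

The convergence proof of Ref. [6] compares sampling with and without replacement by counting collisions. Applied to likelihoods, it guarantees a small relative error only when the order $n$ is much larger than $g^2$. At the full degree $g=n$, it allows an error exponential in $n$. The convergence theory has since been extended to multi-network scenarios [7] and to certain quantum settings [8, 9], but we know of no better bound for likelihoods. Our main result is that, for fixed alphabets, $n\gg g$ suffices and the error at $g=n$ is only polynomial. We also determine the worst-case degree of this polynomial in terms of the numbers of sources and of distinct observations.

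Two other lines of research are close to ours. The first concerns a *single* random permutation. There, the collision bound can be beaten for finite alphabets [10, 11] and for noisy observations [12]. In the same setting, de Finetti reductions dominate a symmetric distribution by a polynomial multiple of an i.i.d. mixture [13], and can incorporate linear and certain convex constraints [14]. Inflation has one permutation per source, and the dominating distributions must belong to a non-convex set.

The second line concerns counting perfect matchings, to which our question reduces. Entropy proofs of Bregman's inequality and its relatives expose a matching one edge at a time [15, 16], and we borrow that viewpoint. Barvinok and Samorodnitsky [17] estimate weighted counts of hypergraph matchings within a polynomial factor, assuming that the weights have bounded ratios. Their exponent depends on the ratio. Our estimate has no such hypothesis, and holds uniformly over data sets, including those with rare outcomes.

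Section 2 fixes notation, and Section 3 introduces the inflation likelihood. Section 4 states the main theorems, which are proved in the Appendix. Section 5 derives scores and tests from them. Up to that point we work with correlation scenarios, and Section 6 passes to general causal structures. We conclude in Section 7.

## 2 Preliminary Definitions

A **correlation scenario** $\mathcal G$ [18] consists of independent latent variables, or sources, $U_1,\dots,U_L$, and observed variables $A_1,\dots,A_m$ with finite alphabets. Each $A_j$ is a possibly random function of the sources in a nonempty set $L_j\subseteq\{1,\dots,L\}$. The distributions of $(A_1,\dots,A_m)$ obtainable in this way are called **compatible**. They form a compact set $\mathcal C$ [19].

Logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $(n)_g=n(n-1)\cdots(n-g+1)$.

### 2.1 The Maximum Likelihood Problem

An **event** is a nonempty set of joint outcomes, and a **data set** is a list $\bar e=(e_1,\dots,e_g)$ of events. In the simplest case each event is a single outcome, but events may be larger and may overlap. We let $x$ range over the $D$ distinct events in the list, and write $g_x$ for the multiplicity of $x$. The maximum likelihood is

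$$
\mathcal L_\star(\bar e)=\max_{R\in\mathcal C}\ \prod_x R(x)^{g_x}. \tag{1}
$$

It is positive. Indeed, each source can name one of the $D$ events at random, and the observed variables can produce a fixed outcome in that event whenever all sources agree.

**Problem 1. Approximate Maximum Likelihood**

INPUT: $\epsilon>0$, a correlation scenario and a data set $\bar e$.

OUTPUT: A number $\mathcal L$ with $\mathcal L_\star(\bar e)\le\mathcal L\le e^{\epsilon}\mathcal L_\star(\bar e)$.

The error has to be relative, because $\mathcal L_\star$ is typically exponentially small in $g$.

### 2.2 Inflation, tables and boxes

The order-$n$ inflation of $\mathcal G$ has a variable $A_j^{\bar\imath}$ for each $j$ and each $\bar\imath\in[n]^{L_j}$. A distribution $Q_n$ of these variables is **symmetric** if it is invariant under permuting the $n$ indices of each source separately. For $g\le n$, its **diagonal marginal** $Q_n^g$ is the law of the $g$ joint outcomes $(A_1^{t\dots t},\dots,A_m^{t\dots t})$, $t\in[g]$. A distribution $P$ passes the order-$n$ test if $P^{\otimes n}=Q_n^n$ for some symmetric $Q_n$. Every compatible distribution passes.

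We call an assignment of values to all the inflation variables a **table**, and an element of $[n]^L$ a **cell**. A table attaches a joint outcome to every cell. Two cells are **disjoint** if they differ in every coordinate. We use two observations from the Appendix of Ref. [6].

First, a symmetric $Q_n$ equals its own average over permutations, so it is a mixture of symmetrized tables. For a symmetrized table, $Q_n^g$ is the law of the outcomes along a uniformly random sequence of $g$ pairwise disjoint cells. There are $(n)_g^L$ such sequences.

Second, if the coordinates of a cell are drawn independently, then its outcome has a compatible distribution, with the coordinates serving as sources. In particular, this holds for a uniformly random cell of a **box** of width $w$, by which we mean a set $I_1\times\dots\times I_L$ with all $|I_l|=w$.

## 3 The Inflation Hierarchy for Likelihoods

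### 3.1 Two examples

Take one binary variable with one source, and the data set $(0,1)$. The maximum likelihood is $1/4$. For even $n$, a table with equally many zeros and ones gives these data probability $n/(4(n-1))$. This is the example by which Ref. [6] shows that polynomial optimization through inflation need not terminate. We can therefore hope only for an approximation of $\mathcal L_\star$.

Next take the three-on-line scenario $A(U_1)$, $B(U_1,U_2)$, $C(U_2)$, and a table with $B^{ij}=1$ exactly when $i=j$. Let the data consist of $n$ occurrences of the event $B=1$. The symmetrized table gives them probability $1/n!$. The model that Ref. [6] extracts from this table draws a uniform cell of $[n]^2$, and gives them probability $n^{-n}$, which is exponentially smaller.

Sharper estimates for that model thus cannot yield a polynomial bound. On the other hand, the box $\{(1,1)\}$ gives the data probability one. This suggests choosing a box that depends on the data.

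### 3.2 Inflation for an Arbitrary Data Set

Write $Q_n^g(\bar e)$ for the probability that the $t$-th diagonal outcome lies in $e_t$ for every $t$.

**Problem 2. Inflation for Maximum Likelihood**

INPUT: A correlation scenario, a data set $\bar e$ of size $g$, and an order $n\ge g$.

LINEAR PROGRAM:

$$
\mathcal L_n(\bar e)=\max\{\,Q_n^g(\bar e):\ Q_n\text{ a symmetric distribution}\,\}. \tag{2}
$$

SUMMARY: The maximum is attained by a symmetrized table. Since $R^{\otimes g}$ is a diagonal marginal for every $R\in\mathcal C$, we have $\mathcal L_n\ge\mathcal L_\star$.

Dropping the requirement that the cells be disjoint gives the collision bound implicit in Ref. [6],

$$
\mathcal L_n\le\left(\frac{n^g}{(n)_g}\right)^{L}\mathcal L_\star . \tag{3}
$$

The factor in Eq. (3) is at least $e^{Lg(g-1)/(2n)}$, and equals $e^{Ln-O(L\log n)}$ at $g=n$.

## 4 Convergence of the Inflation Likelihood

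### 4.1 A bound at every order

**Theorem 1.** *Let $\mathcal G$ be a correlation scenario with $L$ sources, and let $\bar e$ consist of $g\le n$ events, $D$ of them distinct. Then*

$$
\mathcal L_\star(\bar e)\le\mathcal L_n(\bar e)\le\Gamma\,\mathcal L_\star(\bar e),
\qquad
\Gamma=\prod_{i=1}^{D-1}\left(\frac{n+i}{n-g+i}\right)^{L}. \tag{4}
$$

*Moreover, every table attaining $\mathcal L_n(\bar e)$ contains a box whose uniform distribution on cells gives the data likelihood at least $\mathcal L_n(\bar e)/\Gamma$.*

The factor $\Gamma$ depends neither on the alphabets nor on how the sources are wired. It satisfies

$$
\Gamma\le\left(\frac{n+1}{n-g+1}\right)^{L(D-1)}\le\exp\frac{L(D-1)g}{n-g+1}. \tag{5}
$$

Hence Problem 1 is solved at any order $n\ge g+L(D-1)g/\epsilon$.

The proof reveals the diagonal cells one at a time. The unused indices form a shrinking box, so each observation is drawn from a compatible distribution. This alone is insufficient, because a process that changes its compatible distribution between rounds can imitate incompatible statistics. Memory attacks on networks exploit this [20]. Two further facts rule it out here: the number of cells realizing an event can only decrease, and symmetry lets us choose the order of the observations. If we spread the copies of each event evenly, then one of the boxes must be good for all events at once.

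A remark on cost is needed. The linear program (2) grows at least exponentially with $n$, and we do not claim a fast algorithm for likelihood maximization. Theorem 1 measures how much the relaxation loses. Section 5.2 also describes an experiment whose possible statistics are diagonal marginals, so that the theorem applies with no linear program to solve.

### 4.2 On sharpness

The exponent in Eq. (5) can be halved in the two principal regimes, and in general no further.

**Theorem 2.** *In the setting of Theorem 1, let $\rho=\mathcal L_n(\bar e)/\mathcal L_\star(\bar e)$.*

*(a) If $g=n$, then every data set satisfies*

$$
\rho\le\big(3^{D}\,n^{(D-1)/2}\big)^{L}.
$$

*(b) If $L$ and $D$ are fixed, $\min_x g_x\to\infty$ and $g/n\to\alpha<1$, then*

$$
\limsup\rho\le(1-\alpha)^{-L(D-1)/2}.
$$

*(c) Suppose that $\nu$ observed variables have pairwise disjoint sets of parents and at least $D$ values each. Then there are $D$ joint outcomes such that the data sets in which they occur with multiplicities $g_x\geq 1$ satisfy*

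$$
\rho\ge\left(\frac{\prod_x\sqrt{2\pi g_x}}{e\sqrt n}\right)^{\nu}
$$

*when $g=n$, and $\liminf\rho\ge(1-\alpha)^{-\nu(D-1)/2}$ in the regime of (b).*

For nearly equal multiplicities, the first bound in (c) has order $n^{\nu(D-1)/2}$. We may take $\nu=L$ whenever each source has a child with at least $D$ values and no other parent. This covers the three-on-line scenario and star networks. For them, the exponent in (a) and the limiting constant in (b) are exact.

We may take $\nu=1$ and $D=2$ in any scenario with a variable that has two or more values. So, in every such scenario with fixed alphabets, the worst-case ratio $\rho$ tends to one as $g\to\infty$ *if and only if* $n/g\to\infty$. (For necessity, note that $\mathcal L_n$ is nonincreasing in $n$.)

For the triangle scenario, with at least $D$ values per variable, our results place the exponent at $g=n$ between $(D-1)/2$ and $3(D-1)/2$.

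**Open Question.** *For a fixed scenario with $\nu<L$, what is the exact exponent?*

## 5 Scores and Tests

Fix a partition of the joint outcomes into $K$ events, for instance into singletons. In this section, all distributions and data refer to these $K$ events. Let $H$ be the Shannon entropy, and define

$$
\Delta(P)=\min_{R\in\mathcal C}\sum_x P(x)\log\frac{P(x)}{R(x)}.
$$

A data set of size $g$ with empirical distribution $\hat P$ has

$$
\mathcal L_\star=e^{-gH(\hat P)-g\Delta(\hat P)}. \tag{6}
$$

Ranking structures by likelihood thus amounts to ranking them by $\Delta(\hat P)$.

### 5.1 Certified scores

To estimate $\Delta$, the order need not reach the size of the actual sample. We can replace the sample by a short list with similar frequencies.

**Theorem 3.** *Let $P$ have support of size $D\le n$, and let $\bar e$ contain $\lfloor nP(x)\rfloor$ copies of each $x$. Put $\Delta_n(P)=-\frac1n\log\mathcal L_n(\bar e)-H(P)$. Then*

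$$
\Delta_n(P)\le\Delta(P)\le\Delta_n(P)+\frac{LD\,\big(1+2\log(n+1)\big)}{n}. \tag{7}
$$

*Proof.* Let $x$ range over the support of $P$. Write $g_x=\lfloor nP(x)\rfloor$, $g=\sum_xg_x$ and $\epsilon_x=nP(x)-g_x$. Since $D\le n$, we have $g\ge1$. Every $R\in\mathcal C$ satisfies

$$
\mathcal L_n\ge\prod_xR(x)^{g_x}\ge\prod_xR(x)^{nP(x)},
$$

which gives the first inequality.

For the second, take a model $R$ attaining $\mathcal L_\star(\bar e)$, and fix one joint outcome in each event $x$. Equip each source with an independent flag, which is blank with probability $g/n$ and equals $x$ with probability $\epsilon_x/n$. An observed variable whose parents all carry the flag $x$ outputs its component of the fixed outcome. Otherwise it behaves as in $R$. The new distribution $R'$ is compatible, and satisfies both $R'(x)\ge(g/n)^LR(x)$ and $R'(x)\ge(\epsilon_x/n)^L$. Using these bounds with weights $g_x$ and $\epsilon_x$ gives

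$$
\begin{aligned}
-n\sum_xP(x)\log R'(x)
&\le-\log\mathcal L_\star+Lg\log\frac ng+L\sum_x\epsilon_x\log\frac n{\epsilon_x}\\
&\le-\log\mathcal L_\star+LD\log(en).
\end{aligned}
$$

Here we used $g\log(n/g)\le n-g=\sum_x\epsilon_x$, and the fact that $\epsilon\log(en/\epsilon)$ increases on $[0,1]$. Finally, Eq. (5) gives $-\log\mathcal L_\star\le-\log\mathcal L_n+LD\log(n+1)$. ∎

If $P$ passes the order-$n$ test, then $\mathcal L_n\ge\prod_xP(x)^{g_x}\ge e^{-nH(P)}$, so $\Delta_n(P)\le0$. Such a $P$ is therefore within $O(LD\log n/n)$ of $\mathcal C$ in relative entropy, however small its nonzero probabilities are. This conclusion uses a single coordinate of a diagonal marginal.

### 5.2 A de Finetti reduction and optimal exponents

A list of $n$ observations has one of $T=\binom{n+K-1}{K-1}$ empirical distributions, or **types**. For fixed $K$, the number $T$ is polynomial in $n$.

To measure how badly $P$ fails the inflation test, define the overlap

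$$
\omega_n(P)=\max_{Q_n}\sum_{\bar e}\min\{P^{\otimes n}(\bar e),\,Q_n^n(\bar e)\},
$$

where $Q_n$ ranges over symmetric distributions. This is again a linear program, and its value is one exactly when $P$ passes. We compare it with the Chernoff information

$$
C(P,R)=-\inf_{0<\lambda<1}\log\sum_xP(x)^\lambda R(x)^{1-\lambda}.
$$

**Theorem 4.** *Fix a correlation scenario with $L$ sources and a partition into $K$ events.*

*(a) There are compatible distributions $R_\tau$, one for each type, such that every symmetric $Q_n$ satisfies, entrywise,*

$$
Q_n^n\le T^{L}\sum_\tau R_\tau^{\otimes n}.
$$

*(b) For every symmetric $Q_n$ and every $\delta\ge0$, the type $\hat P$ of a list drawn from $Q_n^n$ satisfies*

$$
\Pr[\Delta(\hat P)\ge\delta]\le T^{L+1}e^{-n\delta}.
$$

*(c) For every distribution $P$,*

$$
\lim_{n\to\infty}-\frac1n\log\omega_n(P)=\inf_{R\in\mathcal C}C(P,R).
$$

*Proof.* At $g=n$, Theorem 1 gives $\Gamma=\binom{n+D-1}{D-1}^L\le T^L$. Let $R_\tau$ maximize the likelihood of the lists of type $\tau$. Then $Q_n^n\le T^LR_\tau^{\otimes n}$ on those lists, which proves (a).

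There are at most $e^{nH(\tau)}$ lists of type $\tau$. By Eq. (6), their total probability under $Q_n^n$ is at most $T^Le^{-n\Delta(\tau)}$. Summing over the types with $\Delta(\tau)\ge\delta$ proves (b).

Since $\min\{a,b\}\le a^\lambda b^{1-\lambda}$, the lists of type $\tau$ contribute at most $T^Le^{-nC(P,R_\tau)}$ to the overlap. Hence

$$
\omega_n(P)\le T^{L+1}e^{-n\inf_{R\in\mathcal C}C(P,R)}.
$$

Conversely, $\omega_n(P)\ge\sum_{\bar e}\min\{P^{\otimes n}(\bar e),R^{\otimes n}(\bar e)\}$ for each $R\in\mathcal C$. Chernoff's theorem [21] states that this sum decays with exponent exactly $C(P,R)$. This proves (c). ∎

The limit in (c) is positive for every incompatible $P$, because $\mathcal C$ is compact. Thus the overlap of an incompatible distribution vanishes exponentially in the order.

Part (b) says that $T^{L+1}e^{-n\Delta(\hat P)}$ is a valid $p$-value against *all* diagonal marginals of order $n$. The function $\Delta$ is lower semicontinuous, since relative entropy is and $\mathcal C$ is compact. So, if the data are i.i.d. from $P$, this $p$-value is almost surely at most $e^{-n\Delta(P)+o(n)}$. By Stein's lemma [21], no larger exponent is possible even against the single i.i.d. hypothesis that attains $\Delta(P)$.

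This has an operational reading. Suppose that each source prepares a list of $n$ values, with arbitrary correlations within and between the lists. The experimenter permutes each list uniformly at random, independently of the other permutations and of the values. In round $t$, each party receives the $t$-th entries from its sources and applies a fixed, memoryless response. Evaluating the responses on all combinations of entries defines a symmetric $Q_n$, and the recorded data have law $Q_n^n$. The test above therefore remains valid, and it uses all $n$ rounds.

Randomization as a substitute for trusting source independence has been put forward by Plávala [22]. Theorem 4 shows that, for the shuffling procedure just described and memoryless parties, the substitution costs nothing in the optimal exponent.

## 6 General Causal Structures

We now apply the preprocessing of Ref. [6]. Start from any causal structure with categorical observed variables. Make its latent variables parentless by the construction of Evans [23], and give a private latent parent to each observed variable that has none. Let $L$ be the resulting number of latent variables.

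Next, **unpack** each observed variable into the list of its responses to all values of its observed parents. The lists are the observed variables of a correlation scenario $\mathcal G'$ with $L$ sources. Every model on the original structure determines a model on $\mathcal G'$. Conversely, a model on $\mathcal G'$ determines one on the original structure, by evaluating the lists in causal order.

A record of the original variables corresponds to the event that each list returns the recorded value at the recorded values of the parents. If some variables are settings chosen by the experimenter, we omit their conditions and obtain the likelihood given the settings. In both cases the two models assign the record the same probability, so the maximum likelihoods coincide.

Theorem 1 and parts (a) and (b) of Theorem 2 allow arbitrary events. They therefore apply with $D$ equal to the number of distinct records. The unpacked alphabets can be exponentially large, but their size does not enter the bounds. For purely observational data, the events partition the outcomes of $\mathcal G'$. Theorems 3 and 4 then apply as well, with $K$ the number of joint outcomes of the original variables.

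## 7 Conclusions

We have used the inflation hierarchy to bound the likelihood of finite data sets. For a fixed classical causal structure with fixed finite alphabets, an order proportional to the sample size gives any prescribed relative accuracy. At the smallest possible order, $n=g$, the log-likelihood is overestimated by at most $\frac{L(D-1)}2\log n+O(LD)$. This has the form of a Bayesian information criterion penalty, and its coefficient cannot be lowered in general.

Inflation thus supplies scores of the kind anticipated in Ref. [6], with explicit error bounds. It also retains the optimal error exponents of tests of causal compatibility. It remains to find the exact overhead for networks such as the triangle, and to decide whether quantum inflation obeys a similar bound. Our proof relies on tables of simultaneous values, which are unavailable in the quantum case.

## Appendix

Here we prove Theorems 1 and 2. We start with an elementary counting fact, familiar from Knuth's estimator for the size of a search tree [24].

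**Lemma.** *Let $B_0$ be a box of width $w\ge g$, and let $F_1,\dots,F_g$ be sets of cells. Suppose that there are $Z>0$ sequences of pairwise disjoint cells $c_t\in F_t\cap B_0$. Then there are boxes $B_0\supset B_1\supset\dots\supset B_{g-1}$, with $B_t$ of width $w-t$, such that*

$$
Z\le\prod_{t=1}^g|F_t\cap B_{t-1}|. \tag{A1}
$$

*Proof.* For $g=1$ there is equality. For $g>1$, choose the cell $c\in F_1\cap B_0$ that begins the largest number $Z'$ of sequences. Then $Z\le|F_1\cap B_0|\,Z'$. The cells of $B_0$ disjoint from $c$ form a box $B_1$ of width $w-1$, and $Z'$ counts the sequences for $F_2,\dots,F_g$ inside $B_1$. The claim follows by induction. ∎

For the upper bounds, fix a table attaining $\mathcal L_n(\bar e)$. Let $E_x$ be the set of cells whose outcome lies in the event $x$. Then

$$
\mathcal L_n=\frac{Z}{(n)_g^L},
$$

where $Z>0$ counts the sequences of pairwise disjoint cells $c_t\in E_{e_t}$. The number $Z$ is unchanged if we reorder the data.

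### Proof of Theorem 1

Give the $j$-th copy of $x$ the time $j/g_x$, for $j=1,\dots,g_x$. Sort the data by time, breaking ties arbitrarily. (This is the D'Hondt sequence of apportionment.) Apply the Lemma in this order, with $B_0=[n]^L$ and $F_t=E_{e_t}$.

For $0\le s<1$, the number of observations with time at most $s$ is

$$
k(s)=\sum_x\lfloor g_xs\rfloor\le g-1 .
$$

Put $N_x(s)=|E_x\cap B_{k(s)}|$.

Suppose that the $j$-th copy of $x$ occupies position $t$. If $s<j/g_x$, then all observations with time at most $s$ precede it. Hence $k(s)\le t-1$, and since the boxes are nested,

$$
1\le|E_x\cap B_{t-1}|\le N_x(s). \tag{A2}
$$

Take logarithms and average over $s\in[(j-1)/g_x,\,j/g_x)$. For each $x$, these intervals partition $[0,1)$. Summing over all observations in Eq. (A1) therefore gives

$$
\log Z\le\int_0^1\sum_xg_x\log N_x(s)\,ds. \tag{A3}
$$

Let $R_s\in\mathcal C$ be the distribution of the outcome of a uniform cell of $B_{k(s)}$, so that $N_x(s)=(n-k(s))^LR_s(x)$. Let $M$ be the largest of the finitely many likelihoods $\prod_xR_s(x)^{g_x}$. Then $M\le\mathcal L_\star$. Since $\log(n)_g=g\int_0^1\log(n-\lfloor gs\rfloor)\,ds$, Eq. (A3) yields

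$$
\log\frac{\mathcal L_n}{M}\le Lg\int_0^1\log\frac{n-k(s)}{n-\lfloor gs\rfloor}\,ds. \tag{A4}
$$

Writing $\{\cdot\}$ for the fractional part, we have

$$
\lfloor gs\rfloor-k(s)=\sum_x\{g_xs\}-\{gs\}\in\{0,1,\dots,D-1\}. \tag{A5}
$$

The right side of Eq. (A4) is consequently at most

$$
L\sum_{t=0}^{g-1}\log\frac{n-t+D-1}{n-t}=L\log\frac{(n+D-1)_g}{(n)_g}=\log\Gamma .
$$

Thus $\mathcal L_n\le\Gamma M\le\Gamma\mathcal L_\star$, which proves both assertions. ∎

### Proof of Theorem 2(a)

Let $g=n$. This time, give the $j$-th copy of $x$ the time $(j-\frac12)/g_x$, as in the Sainte-Laguë sequence, and apply the Lemma in the resulting order. Again let $k(s)$ count the observations with time at most $s$. Let $r_x(s)$ count the copies of $x$ with time greater than $s$. With $\sigma=1-s$, the number $r_x(s)$ is the integer nearest to $g_x\sigma$, except at finitely many $s$.

Call $x$ *active* if $r_x(s)\ge1$, that is, if $\sigma>1/(2g_x)$. For active $x$, put $N_x(s)=|E_x\cap B_{k(s)}|$. Equation (A2) holds for each copy of $x$ at all $s$ before its time.

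For $j\ge2$, average the logarithm of Eq. (A2) over the interval between the times of copies $j-1$ and $j$, which has length $1/g_x$. For $j=1$, the available interval has only half that length. We use it for half of the logarithm, and bound the other half by $\frac12\log n^L$. This gives

$$
\log Z\le\frac{LD}2\log n+\int_0^1\sum_{x\text{ active}}g_x\log N_x(s)\,ds. \tag{A6}
$$

Fix $s$. Let $G=\sum_{x\text{ active}}g_x$, and let $w=\sum_xr_x=n-k(s)$ be the width of the current box. Choose a cell $c_x\in E_x$ for every inactive $x$. Consider the model in which the sources act independently as follows. With probability $G/n$, a source picks a uniform index from its side of the box. With probability $g_x/n$, for each inactive $x$, it picks its coordinate of $c_x$.

This model gives an active event probability at least $N_x(s)\,(G/(nw))^L$, and an inactive event probability at least $(g_x/n)^L$. Its likelihood is at most $\mathcal L_\star$, so

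$$
\sum_{x\text{ active}}g_x\log N_x(s)\le\log\mathcal L_\star+L\Big(n\log n+G\log\frac wG-\sum_{x\text{ inactive}}g_x\log g_x\Big). \tag{A7}
$$

If no event is active, the box is not used and the term containing $G$ is absent. Otherwise, $\log y\le y-1$ at $y=w/(G\sigma)$ gives

$$
G\log\frac wG\le\sum_{x\text{ active}}\Big(g_x\log\sigma+\frac{r_x-g_x\sigma}{\sigma}\Big).
$$

Insert this into Eq. (A7) and integrate. Each $x$ is inactive on an interval of length $1/(2g_x)$, so Eq. (A6) becomes

$$
\log Z\le\log\mathcal L_\star+L\Big(\frac D2\log n+n\log n+\sum_xJ_x\Big), \tag{A8}
$$

where

$$
J_x=\int_{1/(2g_x)}^1g_x\log\sigma\,d\sigma+\int_{1/2}^{g_x}\frac{\langle u\rangle-u}{u}\,du-\frac12\log g_x
$$

and $\langle u\rangle$ denotes the integer nearest to $u$.

The first integral equals $-g_x+\frac12\log(2g_x)+\frac12$. For the second, let $\psi(u)=\frac18-\frac12(u-\langle u\rangle)^2$. This function is continuous, takes values in $[0,\frac18]$, vanishes at $\frac12$, and has derivative $\langle u\rangle-u$ away from half-integers. Integration by parts shows that the second integral equals

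$$
\frac{\psi(g_x)}{g_x}+\int_{1/2}^{g_x}\frac{\psi(u)}{u^2}\,du\le\frac1{8g_x}+\frac18\Big(2-\frac1{g_x}\Big)=\frac14 .
$$

Hence $J_x\le-g_x+\frac12\log2+\frac34<-g_x+\log3$. Equation (A8) now gives

$$
Z\le\mathcal L_\star\big(3^Dn^{D/2}(n/e)^n\big)^L .
$$

Dividing by $n!^L$ and using $n!\ge\sqrt n\,(n/e)^n$ proves the claim. ∎

### Proof of Theorem 2(b)

Apply $\log(1+y)\le y$ in Eq. (A4), and use Eq. (A5):

$$
\log\rho\le L\int_0^1\frac{g}{n-\lfloor gs\rfloor}\Big(\sum_x\{g_xs\}-\{gs\}\Big)ds .
$$

Since $\alpha<1$, the first factor converges uniformly to the continuous function $\alpha/(1-\alpha s)$. For any continuous $\phi$, we have $\int_0^1\phi(s)\{qs\}\,ds\to\frac12\int_0^1\phi(s)\,ds$ as $q\to\infty$. The right side therefore tends to

$$
\frac{L(D-1)}2\int_0^1\frac{\alpha\,ds}{1-\alpha s}=\frac{L(D-1)}2\log\frac1{1-\alpha}.\qquad ∎
$$

### Proof of Theorem 2(c)

For $x=1,\dots,D$, take the joint outcome in which the $\nu$ chosen variables all equal $x$ and every other variable has a fixed value. The chosen variables are independent in every compatible distribution. Maximizing over their marginals gives

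$$
\mathcal L_\star=\prod_x(g_x/g)^{\nu g_x}.
$$

Choose integers $n_x$ with sum $n$ and $|n_x-ng_x/g|<1$, and split $[n]$ into classes of these sizes. Select one parent of each chosen variable. Consider the table in which each chosen variable outputs the class of that parent's index, while the other variables take their fixed values. The selected parents are distinct, so this table shows that $\rho\ge\Lambda^\nu$, where

$$
\Lambda=\frac{\prod_x(n_x)_{g_x}}{(n)_g}\prod_x\Big(\frac g{g_x}\Big)^{g_x}.
$$

If $g=n$, then $n_x=g_x$. The first claim follows from $\sqrt{2\pi k}\,(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$.

In the regime of (b), the differences $n-g$ and $n_x-g_x$ tend to infinity, and $g_x/n_x\to\alpha$. As $a-b\to\infty$, Stirling's formula gives

$$
\log(a)_b=\Phi(a,b)-\tfrac12\log(1-b/a)+o(1),
$$

where $\Phi(a,b)=a\log a-(a-b)\log(a-b)-b$. Direct substitution shows that

$$
\sum_x\Phi(ng_x/g,\,g_x)=\Phi(n,g)+\sum_xg_x\log(g_x/g).
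$$

Replacing $ng_x/g$ by $n_x$ changes the left side by $o(1)$. Indeed, $\partial_a\Phi=-\log(1-b/a)$ has the same value at all the points $(ng_x/g,\,g_x)$, and the rounding errors sum to zero. The first-order terms therefore cancel, and the remainders vanish because $|\partial_a^2\Phi|\le1/(a-b)$. It follows that

$$
\log\Lambda\to-\frac{D-1}2\log(1-\alpha),
$$

which proves the second claim. ∎
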